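\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}

\title{Worst-case Capacity of Exhaustive Platoon Forming\\ in Networks of Two-lane Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platoon-forming algorithms let autonomous vehicles cross an intersection in dense groups at full speed. At a single intersection the preferred version serves each lane exhaustively. In this work we determine how much traffic this algorithm is guaranteed to carry in a network. We consider one-way streets without turns, two-lane intersections, unlimited waiting space, and the heterogeneous random traffic of Joshi, Boon and Borst. If each street has at most $h$ intersections and load below $2/(h+4)$, the network is stable under every work-conserving discipline, including the exhaustive one. For every even $h\geq6$ we construct a network of straight streets, with $h$ intersections each, on which exhaustive platoon forming is unstable at every common load in $(2/(h+2),1/3]$. Starting from an empty network, the number of vehicles then tends to infinity almost surely. Thus the algorithm can fail at arbitrarily small loads, and its worst-case capacity per street is asymptotically $2/h$, the lowest possible for a work-conserving discipline. The unstable networks are not rectangular grids.
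\end{abstract}

\section{Introduction}

Autonomous vehicles can be told when to reach an intersection and can adjust their speed well in advance. Platoon-forming algorithms use this to group vehicles at minimal headways, so that little time is lost in switching between lanes. The case for such algorithms rests on the capacity they would add to an urban road network.

Most of their analysis concerns one intersection. Tachet et al.~\cite{Tachet} study batches of bounded size. Miculescu and Karaman~\cite{MK} obtain crossing times from a polling model and show how to realise them by safe trajectories. Timmerman and Boon~\cite{TB} give such trajectories in closed form and find that exhaustive service has the lowest mean delay among the disciplines they compare. Joshi, Boon and Borst~\cite{JBB} extend the framework to heterogeneous traffic. They also choose exhaustive service, under which a vehicle stops at most once and trajectories can be computed one platoon at a time. They close by asking how the framework extends to networks, such as an entire city.

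There is reason for optimism. In the model of~\cite{JBB}, a vehicle's service time equals its minimal headway. A stream that leaves one intersection therefore never causes a queue at the next one by itself, and a platoon, once formed, stays intact. On the other hand, queueing networks can be unstable although no server is overloaded. Kumar and Seidman~\cite{KS} show this for clearing policies in manufacturing, and L\"ammer and Helbing~\cite{LH} discuss the same effect for traffic lights. The examples in~\cite{KS} rely on service rates that differ along a route, which cannot happen here. Dai and Weiss~\cite{DW} give an unstable priority discipline for a network in which each server has a single service rate. Bramson~\cite{Bramson} and Andrews~\cite{Andrews} show that first-in-first-out networks can be unstable at arbitrarily small loads. None of these results covers exhaustive service of streets that merely cross.

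In the positive direction, Charny and Le Boudec~\cite{CLB} and Lotker, Patt-Shamir and Ros\'en~\cite{LPR} prove stability when routes have at most $h$ hops and server utilisations are below roughly $1/h$. Their traffic models are more general than ours. For two-lane intersections, their bounds correspond to a load of about $1/(2h)$ per street. Chlamtac et al.~\cite{CFZF} give a condition in terms of the number of routes that interfere with a given route. Bouillard~\cite{Bouillard} computes sufficient conditions for a given network by mathematical programming.

In this work we run the algorithm of~\cite{JBB} at every intersection of a network of one-way streets, with two lanes per intersection, no turns and unlimited waiting space. The relevant quantity turns out to be the \emph{cross load} $L$, the largest total load of the streets crossing any one street. The contribution is three-fold. Firstly, we prove that every work-conserving discipline is stable if $L<2-4\bar\rho$, where $\bar\rho$ is the largest load of a street. For large $h$ this is four times the load allowed by the hop-count bounds above. Secondly, we show that the constant $2$ cannot be improved, and that exhaustive platoon forming itself attains it. On the extended sides of a large regular polygon with $2k+1\geq7$ sides and common load $\rho\leq1/3$, it is unstable as soon as $L>2-2\rho$. The cause is that platoons stay intact: a few long platoons in succession gather the traffic of another street into a longer one. Thirdly, these results determine the worst-case capacity per street as $2/h+O(1/h^2)$. For the $n\times n$ rectangular grid we obtain stability at loads below $2/(n+4)$, but we do not determine its capacity.

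The rest of the paper is organised as follows. Section~\ref{sec:model} describes the network and Section~\ref{sec:pfa} the platoon-forming algorithm. Section~\ref{sec:capacity} states the results and explains the mechanisms behind them. The proofs are in Appendices~\ref{app:fluid}--\ref{app:unstable}.

\section{Network Access Control System}\label{sec:model}

A network consists of finitely many one-way, single-lane \emph{streets}. Street $s$ has an entrance followed by $h_s$ intersections, and each intersection belongs to exactly two different streets. Vehicles neither turn nor overtake, and they leave the network when they cross their last intersection.

The stretch from an entrance or intersection to the next intersection is a \emph{link}. It has a fixed positive travel time, namely its length divided by the speed limit $v_{\max}$. A vehicle \emph{arrives} at an intersection one travel time after starting the link, and it \emph{waits} from then until its crossing time. As in~\cite{JBB}, waiting stands for delay that a speed-profiling algorithm would absorb upstream. We place no limit on the number of waiting vehicles.

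There are finitely many vehicle types. If a vehicle of type $j$ crosses an intersection directly after one of type $i$, their crossing times must differ by at least $\tau_{i,j}>0$ when they use the same street, and by at least $\tau^\times_{i,j}$ otherwise.

\begin{assumption}\label{ass:sep}
The time separations are the same at all intersections, and $\min_{i,j}\tau^\times_{i,j}\geq\max_{i,j}\tau_{i,j}$. The largest time separation is denoted by $\tau^+$.
\end{assumption}

The values derived for cars and trucks in~\cite[Appendix~C]{JBB} satisfy this inequality. We also take the arrival process from that paper.

\begin{assumption}\label{ass:arr}
The network is empty at time $0$, and different streets receive independent traffic. On street $s$ the vehicle types $\psi(1),\psi(2),\dots$ are i.i.d. The first vehicle enters at time $E_0$, and vehicle $n+1$ enters $\max(B_n,E_n)$ time units after vehicle $n$. Here $B_n=\tau_{\psi(n),\psi(n+1)}$, and the $E_n$ are exponential with rate $\lambda_s>0$, independent of each other and of the types.
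\end{assumption}

Both assumptions hold throughout. We call $B_n$ the \emph{work} of vehicle $n$. The \emph{load} of street $s$ is
\[
\rho_s=\frac{E[B_n]}{E[\max(B_n,E_n)]},
\]
and it takes every value in $(0,1)$ as $\lambda_s$ varies. We set
\[
\bar\rho=\max_s\rho_s,\qquad L=\max_s\sum_{r\sim s}\rho_r ,
\]
where the sum has one term for each intersection of $s$, and $r$ is the other street there.

Let $N(t)$ be the number of vehicles in the network at time $t$, and $V(t)$ their total work. These quantities agree up to constant factors. The network is \emph{stable} if the family $\{N(t)\}_{t\geq0}$ is tight.

\section{Platoon-forming Algorithm}\label{sec:pfa}

Each intersection runs the exhaustive algorithm of~\cite[Algorithm~1]{JBB}. For two lanes it reads as follows. Suppose that vehicle $n$ of street $s$ crosses at time $t$.
\begin{enumerate}
\item[(R1)] If vehicle $n+1$ of street $s$ arrives by time $t+B_n$, it crosses at time $t+B_n$.
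\item[(R2)] Otherwise, if a vehicle of the other street is waiting at time $t$, the first such vehicle is next.
\item[(R3)] Otherwise, the next vehicle is the one that can cross first, with a fixed rule for ties.
\end{enumerate}
Under (R2) and (R3), the chosen vehicle crosses as early as its arrival and the time separation allow. The very first vehicle crosses on arrival.

A \emph{platoon} at an intersection is a maximal sequence of vehicles joined by (R1). Its vehicles reach the next intersection at minimal separations, so (R1) applies to them again. Hence \emph{platoons never split}: at each later intersection their vehicles cross consecutively, all with the same delay.

The stability result holds for a wider class of disciplines. A discipline is any way of assigning crossing times that respects arrival times, time separations and the order within each street.

\begin{definition}[Work conservation]\label{def:wc}
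A discipline is \emph{work-conserving} if there is a constant $K$ with the following property. Whenever one vehicle waits at an intersection throughout $[t,t']$, the vehicles crossing that intersection in $[t,t']$ have total work at least $t'-t-K$.
\end{definition}

The exhaustive algorithm is work-conserving with $K=3\tau^+$. Indeed, while a given vehicle waits, no stretch longer than $\tau^+$ passes without a crossing. Moreover, all consecutive crossings are joined by (R1), apart from at most one switch to that vehicle's street.

\section{Capacity Analysis}\label{sec:capacity}

\subsection{Critical cross load}

An isolated intersection can carry two streets whose loads sum to less than one. In a network we need a condition on the loads along a whole street.

\begin{theorem}[Stability]\label{thm:stable}
Suppose that $L<2-4\bar\rho$. Under every work-conserving discipline there are constants $C,\kappa>0$ such that
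\[
P(N(t)>x)\leq Ce^{-\kappa x}\qquad\text{for all }t,x\geq0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:stable}, plays two facts against each other. A street can only deliver a large burst if its vehicles have waited upstream, for a total time that is quadratic in the size of the burst. Conversely, when bursts of sizes $a$ and $b$ meet, they create a total waiting time of at most $ab$, which the two streets share. Following the square root of the accumulated waiting time along each street shows that this feedback dies out below the stated cross load.

\subsection{Rotary networks}

\begin{definition}[Rotary network]\label{def:rotary}
Let $k\geq3$. A \emph{rotary network} has $2k+1$ streets, indexed modulo $2k+1$. Street $g$ meets the others in the order
\[
g-k,\ \dots,\ g-1,\ g+1,\ \dots,\ g+k .
\]
For $b\in\{a+1,\dots,a+k\}$, the intersection of streets $a$ and $b$ is denoted by $(a,b)$. The travel times satisfy two conditions.
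\begin{enumerate}
\item[(T1)] Every link between two intersections takes longer than $\tau^+$.
\item[(T2)] For all $g$ and $1\leq b\leq k-1$, the route from $(g-1,g)$ to $(g,g+b)$ along street $g$ is faster, by more than $\tau^+$, than the route along street $g-1$ to $(g-1,g+b)$ and then along street $g+b$.
\end{enumerate}
\end{definition}

Such networks can be built from straight streets, for which (T2) comes from the triangle inequality. Let street $g$ be tangent to a circle of radius $R$ at angle $2\pi g/(2k+1)$, directed anticlockwise (Figure~\ref{fig:rotary}). It meets street $g\pm j$ at signed distance $\pm p_j$ from its point of tangency, where $p_j=R\tan(\pi j/(2k+1))$ and $1\leq j\leq k$. This gives the required order. The lengths of the two routes in (T2) differ by
\[
(p_{b+1}-p_1)+(p_{b+1}-p_b)-(p_1+p_b)=2(p_{b+1}-p_b-p_1)>0 .
\]
Hence (T1) and (T2) hold once $R$ is large enough.

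\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.6]
\draw[dotted] (0,0) circle (1);
\foreach \g in {-3,...,3}{
 \begin{scope}[rotate={\g*360/7}]
  \draw[->,gray] (-5,-1)--(5,-1);
  \node at (5.5,-1) {\small $\g$};
 \end{scope}}
\draw[very thick] (-0.482,-1)--(1.254,-1);
\draw[very thick,dashed] (-0.482,-1)--(1.950,-4.049)--(1.254,-1);
\fill (-0.482,-1) circle (3pt) (1.254,-1) circle (3pt) (1.950,-4.049) circle (3pt);
\end{tikzpicture}
\caption{A rotary network with $k=3$. The solid and dashed routes are those of (T2) for $g=0$ and $b=2$.}
\label{fig:rotary}
\end{figure}

\begin{theorem}[Instability]\label{thm:unstable}
Consider a rotary network with $2k+1\geq7$ streets under the exhaustive algorithm, and let
\[
\frac1{k+1}<\rho\leq\frac13 .
\]
If every street has load $\rho$, then $N(t)\to\infty$ almost surely, and $\liminf_{t\to\infty}N(t)/t>0$ with positive probability. The same holds for unequal loads that are all sufficiently close to $\rho$.
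\end{theorem}

Here $L=2k\rho$, so the lower bound on $\rho$ is equivalent to $L>2-2\rho$.

The mechanism is as follows. A long platoon on street $-1$ holds up streets $0,\dots,k-1$. When its tail passes, all of them are released, street $0$ first. By (T2), the platoon of street $0$ gets in front of the other released streets and stops them again. It also stops street $k$. The picture has now rotated by one position.

Each street is thus held by $k$ successive platoons before it is allowed to leave. Traffic that accumulates for one time unit takes $c=\rho/(1-\rho)$ time units to discharge. The durations of the platoons therefore satisfy
\[
w_g\approx c\,(w_{g-1}+\dots+w_{g-k}),
\]
and they grow geometrically if $ck>1$. The proof, in Appendix~\ref{app:unstable}, shows that neither random fluctuations nor the smaller platoons created along the way disturb this pattern.

\subsection{Worst-case capacity}

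Let $\rho^*(h)$ be the supremum of all $\rho$ such that the exhaustive algorithm is stable on every network with at most $h$ intersections per street and all loads at most $\rho$.

\begin{corollary}\label{cor:cap}
For every $h\geq6$,
\[
\frac{2}{h+4}\leq\rho^*(h)\leq\frac{1}{\lfloor h/2\rfloor+1}.
\]
The same bounds hold if only straight streets with equal loads are allowed.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:stable} with $L\leq h\bar\rho$, and Theorem~\ref{thm:unstable} with $k=\lfloor h/2\rfloor$.
\end{proof}

We note three consequences.
\begin{enumerate}
\item A rotary network with equal loads is stable below $1/(k+2)$ and unstable just above $1/(k+1)$. With $101$ streets it is unstable at $\rho=0.02$, when each intersection is loaded to only $4\%$.
\item The lower bound in Corollary~\ref{cor:cap} holds for every work-conserving discipline. As $h\to\infty$, none of them has a smaller worst-case capacity than the exhaustive algorithm, to first order.
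\item Control regions and links of finite length hold a bounded number of vehicles at safe distances. In the setting of Theorem~\ref{thm:unstable}, the schedule eventually exceeds this number for good. No speed-profiling algorithm and no choice of control regions can then realise it.
\end{enumerate}

\section{Conclusion}

We have determined, up to a term of order $1/h^2$, the load that exhaustive platoon forming is guaranteed to carry on networks of two-lane intersections without turns. The load of each intersection is not enough to decide stability. For lightly loaded streets, the worst-case threshold is a cross load of $2$.

A design for general networks should therefore depart from the purely local exhaustive rule. Fixed cycles~\cite{BvL}, supervisory rules~\cite{KS,LH} and the production policies of~\cite{DJ} are natural candidates. They may split platoons, and then the one-stop trajectories of~\cite{JBB} no longer suffice.

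Several questions remain. Our construction uses streets in many directions, and we do not know whether the capacity of the rectangular grid also tends to zero with its size. We have not estimated how long the instability takes to set in. Finally, turning traffic opens gaps in platoons and finite links cause spillback, and both lie outside our model.

\appendix

\section{Fluid limits}\label{app:fluid}

Both proofs use fluid limits, a method due to Rybko and Stolyar~\cite{RS} and Dai~\cite{Dai}. We need only a deterministic version.

A vehicle is \emph{at} an intersection if it waits there or travels on the link leading to it. Let $Q_{s,p}(t)$ be the work of street $s$ at its $p$th intersection. Let $D_{s,p}(t)$ be the work of street $s$ that has crossed this intersection since a chosen time origin, and $D_{s,0}(t)$ the work that has entered the street.

A \emph{fluid solution} on $[0,H]$ consists of non-decreasing functions $D_{s,p}$ with $D_{s,p}(0)=0$ and functions $Q_{s,p}$ such that
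\[
D_{s,0}(t)=\rho_st,\qquad Q_{s,p}(t)=Q_{s,p}(0)+D_{s,p-1}(t)-D_{s,p}(t)\geq0 .
\]
In addition, at each intersection the sum of the two departure functions is $1$-Lipschitz, and it has slope $1$ whenever one of the two queues is positive.

The arrivals are \emph{$(\delta,M)$-regular} on $[T,T+HM]$ if, for every street $s$ and all $t\in[0,HM]$, the work entering $s$ during $(T,T+t]$ differs from $\rho_st$ by at most $\delta M$.

\begin{lemma}[Compactness]\label{lem:compact}
Fix a network, a work-conserving discipline and $H>0$. Consider a sequence of sample paths and times $T_n$, and let $M_n\to\infty$ and $\delta_n\to0$. Suppose that $V(T_n)=O(M_n)$ and that the arrivals are $(\delta_n,M_n)$-regular on $[T_n,T_n+HM_n]$. Take $T_n$ as time origin and divide time and work by $M_n$. Then a subsequence converges uniformly on $[0,H]$ to a fluid solution.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:sep}, consecutive crossings of an intersection are separated by at least the work of the first vehicle. So the work crossing in any interval exceeds its length by at most $\tau^+$. The Arzel\`a--Ascoli argument gives a convergent subsequence whose limit satisfies the equations and the Lipschitz bound.

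Suppose that a limiting queue equals $2\eta>0$ at time $t$. Only a bounded number of vehicles can be travelling on a link. For large $n$, the last waiting vehicle of this queue therefore has work at least $\eta M_n$ ahead of it, and it waits at least that long. By Definition~\ref{def:wc}, the limit serves at total rate $1$ on $[t,t+\eta]\cap[0,H]$.
\end{proof}

\section{Stability below the critical cross load}\label{app:stable}

Assume that $L<2-4\bar\rho$, so that $\bar\rho<1/2$. Fix a fluid solution on $[0,H]$ and write
\[
Z_{s,p}=\sum_{j=1}^pQ_{s,j},\qquad |Z|=\sum_sZ_{s,h_s},\qquad z=|Z(0)|,\qquad c_s=\frac{\rho_s}{1-\rho_s}.
\]
We measure the waiting accumulated on street $s$ up to its $p$th intersection by the number $x_{s,p}\geq0$ with
\begin{equation}\label{eq:x}
x_{s,p}^2=2c_s\int_0^HZ_{s,p}(t)\,dt+\frac{z^2}{1-\rho_s},\qquad 0\leq p\leq h_s .
\end{equation}
The constants $C_0,C_1,C_2$ below depend only on the network and the loads, and not on $H$. The $\ell^2$ norm of a sequence is denoted by $\|\cdot\|$.

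\subsection{Bursts and waiting times}

\begin{lemma}[Bursts require waiting]\label{lem:burst}
Let $[u_i,t_i]\subseteq[0,H]$ be countably many intervals with disjoint interiors. Suppose that
\[
D_{s,p}(t_i)-D_{s,p}(u_i)=\rho_s(t_i-u_i)+(1-\rho_s)\alpha_i,\qquad\alpha_i\geq0 .
\]
Then $\|\alpha\|\leq x_{s,p}$.
\end{lemma}

\begin{proof}
We drop the indices $s$ and $p$. Since $\dot Z=\rho-\dot D$ and $\dot D\leq1$, we have $(1-\rho)\dot D\geq-\dot Z$ almost everywhere. Also, $Z(u_i)-Z(t_i)=(1-\rho)\alpha_i$ and $Z\geq0$. Hence
\[
\int_{u_i}^{t_i}Z\dot D\,dt\geq\frac{Z(u_i)^2-Z(t_i)^2}{2(1-\rho)}\geq\frac{(1-\rho)\alpha_i^2}{2}.
\]
On the other hand, $Z\dot D\geq0$ and
\[
\int_0^HZ\dot D\,dt=\rho\int_0^HZ\,dt+\frac{Z(0)^2-Z(H)^2}{2}\leq\frac{(1-\rho)x^2}{2}.
\]
Summing the first inequality over $i$ proves the claim.
\end{proof}

\begin{lemma}[Waiting is shared]\label{lem:share}
Consider an intersection that is the $p$th on street $s$ and the $q$th on street $r$. There are numbers $m_s,m_r,\theta_s,\theta_r\geq0$ with $\theta_s+\theta_r=1$ such that
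\begin{align}
m_s&\leq x_{s,p-1}+c_sm_r,\label{eq:m}\\
x_{s,p}&\leq x_{s,p-1}+c_s\theta_sm_r+C_0z,\label{eq:step}
\end{align}
and the same inequalities hold with $(s,p)$ and $(r,q)$ interchanged.
\end{lemma}

\begin{proof}
A \emph{busy period} is a connected component of $\{t\in[0,H]:Q_{s,p}(t)+Q_{r,q}(t)>0\}$. If one of them contains $0$, then $Z_{s,p}+Z_{r,q}$ decreases on it at rate at least $1-2\bar\rho$, starting from at most $z$. This period contributes at most $z^2/(1-2\bar\rho)$ to $\int Q_{s,p}$.

Every other busy period starts at some time $u_i$ with both queues empty. Let $a_i$ and $b_i$ be the amounts of fluid of streets $s$ and $r$ that arrive during it. Put $m_s=\|a\|$ and $m_r=\|b\|$. Define
\[
\alpha_i=\frac1{1-\rho_s}\max_t\big(D_{s,p-1}(t)-D_{s,p-1}(u_i)-\rho_s(t-u_i)\big),
\]
where $t$ ranges over the closure of the period. Lemma~\ref{lem:burst} gives $\|\alpha\|\leq x_{s,p-1}$.

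If a period is cut off at $H$, we complete it by stopping its arrivals and serving the remaining fluid at rate $1$. This can only increase the waiting in it. Period $i$ now has length $a_i+b_i$. Therefore $a_i\leq(1-\rho_s)\alpha_i+\rho_s(a_i+b_i)$, that is, $a_i\leq\alpha_i+c_sb_i$. Taking norms proves~\eqref{eq:m}.

Next, label the fluid of street $s$ in period $i$ by $y\in[0,a_i]$ in order of arrival, and measure time from $u_i$. By time $t$, at most $\min\{t,(1-\rho_s)\alpha_i+\rho_st\}$ has arrived. So particle $y$ arrives no earlier than $y+(y-\alpha_i)_+/c_s$. It leaves at time $y+\varphi_i(y)$, where $\varphi_i(y)$ is the amount of street $r$ served before it in this period. The contribution of the period to $\int Q_{s,p}$ is thus at most
\[
F_i-\frac{(a_i-\alpha_i)_+^2}{2c_s},\qquad\text{where }F_i=\int_0^{a_i}\varphi_i(y)\,dy .
\]
Define $G_i$ for street $r$ as $F_i$ was defined for street $s$. The amounts served trace a monotone curve from $(0,0)$ to $(a_i,b_i)$, which cuts the rectangle $[0,a_i]\times[0,b_i]$ into parts of areas $F_i$ and $G_i$. Hence $\sum_i(F_i+G_i)=\sum_ia_ib_i\leq m_sm_r$. We can therefore choose $\theta_s,\theta_r\geq0$ with sum $1$ such that
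\[
\sum_iF_i\leq\theta_sm_sm_r,\qquad\sum_iG_i\leq\theta_rm_sm_r .
\]

Let $d=\|(a-\alpha)_+\|$, so that $m_s\leq x_{s,p-1}+d$. With $C_0^2=2/(1-2\bar\rho)$, definition~\eqref{eq:x} yields
\begin{align*}
x_{s,p}^2&\leq x_{s,p-1}^2+2c_s\theta_sm_r(x_{s,p-1}+d)-d^2+C_0^2z^2\\
&\leq(x_{s,p-1}+c_s\theta_sm_r)^2+C_0^2z^2,
\end{align*}
where the last step maximises over $d$. This proves~\eqref{eq:step}. The argument for street $r$ is the same.
\end{proof}

\begin{proposition}[Total waiting]\label{prop:energy}
Every fluid solution on $[0,H]$ satisfies $\int_0^H|Z(t)|\,dt\leq C_2|Z(0)|^2$.
\end{proposition}

\begin{proof}
Take the numbers $m$ and $\theta$ of Lemma~\ref{lem:share} at each intersection. They depend on the intersection, which we suppress in the notation. Define
\begin{equation}\label{eq:X}
X_s=x_{s,0}+h_sC_0z+c_s\sum_{r\sim s}\theta_sm_r .
\end{equation}
By~\eqref{eq:step} we have $x_{s,h_s}\leq X_s$, and also $x_{s,p-1}+c_s\theta_sm_r\leq X_s$ at the $p$th intersection. At each intersection, \eqref{eq:m} therefore gives
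\[
m_s\leq X_s+c_s\theta_rm_r,\qquad m_r\leq X_r+c_r\theta_sm_s .
\]
Let $c=\bar\rho/(1-\bar\rho)<1$ and $\sigma=\sqrt{c_r/c_s}$. Put $U=\sigma X_s$, $W=X_r/\sigma$, $\mu=\sigma m_s$ and $\nu=m_r/\sigma$. Then $\mu\leq U+c\theta_r\nu$ and $\nu\leq W+c\theta_s\mu$. Solving these two inequalities, we find
\[
\theta_sX_sm_r+\theta_rX_rm_s=\theta_sU\nu+\theta_rW\mu\leq\frac{UW+c(\theta_s^2U^2+\theta_r^2W^2)}{1-c^2\theta_s\theta_r}.
\]
The numerator is at most
\[
UW+c\max(U^2,W^2)\leq\tfrac12\big(c+\sqrt{1+c^2}\big)(U^2+W^2)\leq\tfrac12\big(1+c+\tfrac12c^2\big)(U^2+W^2).
\]
The denominator is at least $1-c^2/4\geq(1-c)(1+c+\tfrac12c^2)$. Consequently,
\begin{equation}\label{eq:edge}
\theta_sX_sm_r+\theta_rX_rm_s\leq\frac1{2(1-c)}\Big(c_r\frac{X_s^2}{c_s}+c_s\frac{X_r^2}{c_r}\Big).
\end{equation}

Now multiply~\eqref{eq:X} by $X_s/c_s$, sum over $s$, and apply~\eqref{eq:edge} at each intersection. We have $\sum_{r\sim s}c_r\leq L/(1-\bar\rho)$ and $(1-\bar\rho)(1-c)=1-2\bar\rho$. So $S=\sum_sX_s^2/c_s$ satisfies
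\[
S\leq\frac{L}{2-4\bar\rho}\,S+C_1z\sqrt S .
\]
Since $S$ is finite and $L<2-4\bar\rho$, it is at most a constant times $z^2$. Finally, \eqref{eq:x} gives $\int_0^H|Z|\,dt\leq S/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

By Proposition~\ref{prop:energy}, a fluid solution that starts empty stays empty. We claim that, for a sufficiently large $H$, the condition $|Z(0)|\leq1$ implies $|Z(H)|\leq1/4$.

Take $H>8C_2$. There is a time $t_0\leq H$ with $|Z(t_0)|\leq C_2/H<1/8$. The function $|Z|$ increases at rate at most $\Lambda=\sum_s\rho_s$. If $|Z(H)|>1/4$, then $|Z|\geq1/8$ on the last $1/(8\Lambda)$ time units, which must lie after $t_0$. Proposition~\ref{prop:energy} on $[t_0,H]$ then gives $1/(64\Lambda)\leq C_2^3/H^2$. This fails for large $H$, and we fix such an $H$.

By Lemma~\ref{lem:compact} and an argument by contradiction, there are $\delta,M_0>0$ with the following property. If $M\geq M_0$ and the arrivals are $(\delta,M)$-regular on $[T,T+HM]$, then
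\begin{align}
V(T)\leq M&\implies V(T+HM)\leq M/2,\label{eq:halve}\\
V(T)=0&\implies V\leq M/2\text{ on }[T,T+HM].\label{eq:empty}
\end{align}

Regularity fails with probability at most $C'e^{-\kappa'M}$, for constants $C',\kappa'>0$ that do not depend on the fixed time $T\geq0$. Indeed, the time from $T$ to the next entry on a street is stochastically at most $\tau^+$ plus an exponential variable. The subsequent pairs $(B_n,\max(B_n,E_n))$ are $1$-dependent, identically distributed after the first, and have exponential moments. Chernoff's bound applies to the even and odd terms separately.

Now fix $t>0$ and $x\geq M_0$. Let $t_0=t$ and $t_j=t_{j-1}-H2^jx$, and let $J$ be the first index with $t_J\leq0$. Suppose that the arrivals are $(\delta,2^jx)$-regular on $[t_j,t_{j-1}]$ for $1\leq j<J$, and $(\delta,2^Jx)$-regular on $[0,H2^Jx]$. Then~\eqref{eq:empty} gives $V(t_{J-1})\leq2^{J-1}x$, and repeated use of~\eqref{eq:halve} gives $V(t)\leq x$. Therefore
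\[
P(V(t)>x)\leq\sum_{j\geq1}C'e^{-\kappa'2^jx},
\]
which proves the theorem.\qed

\section{Instability of rotary networks}\label{app:unstable}

Fix a rotary network and $\rho\in(1/(k+1),1/3]$. Then $c=\rho/(1-\rho)$ lies in $(1/k,1/2]$. In this appendix, regularity and fluid solutions refer to the common rate $\rho$.

We call the intersections $(a,a+1),\dots,(a,a+k)$ \emph{row $a$}. Street $b$ passes one intersection in each of the rows $b-k,\dots,b-1$, in this order, and then runs along row $b$.

\subsection{A pattern that reproduces itself}

For $q=(q_0,\dots,q_{k-1})$, define $(\Gamma q)_b=q_{b+1}+cq_0$, with $q_k=0$. The matrix $\Gamma$ is non-negative, irreducible and aperiodic. Since $ck>1$, the equation $c\sum_{j=1}^k\gamma^{-j}=1$ has a root $\gamma>1$. It is an eigenvalue of $\Gamma$ with the positive eigenvector
\[
v_b=c\sum_{j=1}^{k-b}\gamma^{-j},\qquad 1=v_0>v_1>\dots>v_{k-1}>0,\qquad v_1+c=\gamma .
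\]
Consider the map $\Phi(q)=\Gamma q/(\Gamma q)_0$ on the hyperplane $q_0=1$. By the Perron--Frobenius theorem, its derivative at the fixed point $v$ has spectral radius below $1$. So $v$ has arbitrarily small compact neighbourhoods $\mathcal N$ that $\Phi$ maps into their interior. Fix $\gamma_1\in(1,\gamma)$ and such an $\mathcal N$, small enough that
\[
q_1+c>\gamma_1\quad\text{and}\quad0<q_b<1\ \ (1\leq b\leq k-1)\qquad\text{for all }q\in\mathcal N .
\]
Put $\beta=c/\gamma_1$, and note that $\beta<1-c$.

\begin{definition}[Primed state]
Given $\varepsilon>0$, the network is \emph{primed for street $0$} at time $T$, with \emph{scale} $M$, if street $0$ holds total work $M$ and the following conditions hold.
\begin{enumerate}
\item[(S1)] The last vehicle of a platoon of street $-1$ crosses $(-1,0)$ at time $T$. The first vehicle of this platoon has already crossed $(-1,k-1)$.
\item[(S2)] For $0\leq b\leq k-1$, street $b$ has no vehicle beyond $(-1,b)$. If $q_bM$ denotes its total work, then $q\in\mathcal N$.
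\item[(S3)] Street $-2$ has work at most $\beta M$ at $(-2,-1)$. Apart from this work and that of the streets $b=0,\dots,k-1$ at $(-1,b)$, the network holds work at most $\varepsilon M$. At most $\varepsilon M/4$ of it is at $(0,k)$.
\end{enumerate}
Being primed for street $g$ is defined by adding $g$ to all street indices.
\end{definition}

\begin{proposition}[Rotation and growth]\label{prop:stage}
There are $\varepsilon,\delta,M_0>0$ with the following property. Suppose that the network is primed for street $g$ at time $T$ with scale $M\geq M_0$, and that the arrivals are $(\delta,M)$-regular on $[T,T+2M]$. Then it is primed for street $g+1$ at some time $T'\in[T+M,T+2M]$, with scale at least $\gamma_1M$. No vehicle of street $g+1$ leaves the network during $(T,T']$.
\end{proposition}

\begin{proof}
It suffices to treat $g=0$. We fix $\varepsilon$ small enough for the finitely many requirements below, which involve only $k$, $\rho$, $\gamma_1$ and $\mathcal N$.

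If no suitable $\delta$ and $M_0$ exist, there is a sequence of counterexamples with $\delta\to0$ and $M\to\infty$. By Lemma~\ref{lem:compact} we may assume that it converges to a fluid solution on $[0,2]$, and that the vectors in (S2) converge to some $q\in\mathcal N$. We show that the conclusion holds far along the sequence. Lower-case times refer to the fluid scale.

\medskip\noindent\textbf{1) Street $0$ gets in front of the other released streets.}
For large $M$, street $0$ has a vehicle waiting at $(-1,0)$ at time $T$. By (S1) and (R2), its first vehicle crosses at a time in $(T,T+\tau^+]$ and starts a platoon $\Pi$.

We show by induction on $b=1,\dots,k-1$ that this vehicle crosses $(0,b)$ without delay. By (S1), and since platoons never split, no vehicle of street $b$ crosses $(-1,b)$ from time $T$ until the tail of the platoon on street $-1$ has passed. By (S2), street $b$ has no vehicles further ahead. So (T2) and the induction hypothesis imply that the head of $\Pi$ reaches $(0,b)$ strictly before the next vehicle of street $b$. By (S2), any previous crossing of $(0,b)$ took place by time $T$. By (T1), the head of $\Pi$ arrives after $T+\tau^+$. Rule (R3) therefore lets it cross on arrival.

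At $(0,k)$, the first intersection of street $k$, the head of $\Pi$ may have to wait. Meanwhile only street $k$ is served there. By work conservation, the waiting time $d$ satisfies $d\leq\varepsilon/4+\rho d$ in the limit, so $d\leq\varepsilon/2$.

Let $T'$ be the time at which the last vehicle of $\Pi$ crosses $(0,1)$. As $\Pi$ is not delayed there and the next vehicle of street $0$ follows at more than the minimal separation, $\Pi$ is also a platoon at $(0,1)$. Passing to a subsequence, let $w^*$ be the limit of $\min\{(T'-T)/M,2\}$. On $[0,w^*]$, intersection $(-1,0)$ serves street $0$ alone, at rate $1$. The work of street $0$ that has not yet crossed $(-1,0)$ is thus $1-(1-\rho)t$. Hence
\[
w^*\leq w:=\frac1{1-\rho}\leq\frac32 .
\]
By (R1), the queue of street $0$ at $(-1,0)$ is zero at time $w^*$. In particular, $w^*\geq1-\varepsilon$.

Since $\Pi$ does not split, no vehicle of streets $1,\dots,k-1$ crosses row $0$ between $T$ and $T'$. The same is true for street $k$ once the head of $\Pi$ has crossed $(0,k)$.

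\medskip\noindent\textbf{2) Rows $1,\dots,2k-2$ empty quickly.}
Order these intersections row by row, and within row $a$ along street $a$. Each is fed only by entrances, by earlier intersections in this order, or by row $0$. Row $0$ feeds them nothing on $[\varepsilon,w^*]$.

Suppose that all earlier intersections are empty on $[t,w^*]$, where $t\geq\varepsilon$. The next one then receives fluid at total rate at most $2\rho\leq2/3$ on this interval, and it holds at most $\varepsilon+2t$ at time $t$. So it is empty from time $t+3(\varepsilon+2t)$ until $w^*$. By induction, all these rows are empty on $[t_1,w^*]$, where $t_1=C_k\varepsilon$ and $C_k\geq1$ depends only on $k$. We require $t_1<1-\varepsilon$.

\medskip\noindent\textbf{3) Row $-2$ drains.}
This is row $2k-1$, so on $[t_1,w^*]$ every street reaches it at rate at most $\rho$. For $-1\leq b\leq k-2$, let $Y_b$ be the work of street $-2$ at $(-2,-1),\dots,(-2,b)$ plus the work of street $b$ at $(-2,b)$. Put $Y_{-2}=0$ and
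\[
f(t)=\big(\beta'-(1-2\rho)t\big)_+,\qquad\beta'=\beta+\varepsilon+3t_1 .
\]
We require $\beta'<1-c$. Since $1-c=(1-2\rho)w$, this gives $f(w)=0$.

By (S3), $Y_b(t_1)\leq\beta+\varepsilon+2t_1\leq f(t_1)$. When $(-2,b)$ is empty, $Y_b\leq Y_{b-1}$. When it is not, $Y_b$ decreases at rate at least $1-2\rho$, and thus at least as fast as $f$. Induction on $b$ gives
\begin{equation}\label{eq:Y}
Y_b(t)\leq f(t),\qquad t\in[t_1,w^*].
\end{equation}

\medskip\noindent\textbf{4) The platoon $\Pi$ does not end early.}
By step~2 and~\eqref{eq:Y}, the queue of street $0$ at $(-1,0)$ is at least $1-(1-\rho)t-f(t)$ on $[t_1,w^*]$. This function is concave, positive at $0$ and zero at $w$, so it is positive on $[0,w)$. The queue vanishes at $w^*$, and hence $w^*=w$. As $1<w<2$, we have $T'\in[T+M,T+2M]$ far along the sequence.

\medskip\noindent\textbf{5) The held traffic moves from row $-1$ to row $0$.}
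At time $T$, all vehicles of street $-1$ beyond $(-1,0)$ belong to the platoon in (S1). Their work is at most $\varepsilon M$, and that platoon is crossing its last intersection without interruption. So they have left by fluid time $\varepsilon\leq t_1$, and no others follow before time $w$.

For $1\leq b\leq k-1$, let $U_b$ be the work of street $b$ that has not yet crossed $(-1,b)$. If $U_b(t)>f(t)$ at a time $t\in[t_1,w]$, then street $b$ has a queue at $(-1,b)$, by step~2 and~\eqref{eq:Y}. It is served there at rate $1$, so $\dot U_b=-(1-\rho)$. Since $U_b(t_1)\leq q_b+\rho t_1$, it follows that
\[
U_b(t)\leq\max\{f(t),\ q_b+t_1-(1-\rho)t\},\qquad t\in[t_1,w].
\]
We require $q_b+t_1<1$ for $1\leq b\leq k-1$ and all $q\in\mathcal N$. Then $U_b(w)=0$.

\medskip\noindent\textbf{6) Street $k$ is cleared beyond row $0$.}
The vehicles of street $k$ that crossed $(0,k)$ ahead of $\Pi$ have only intersections in rows $1,\dots,k$ left to pass. By step~2, these serve at total rate at most $2\rho<1$ on $[t_1,w]$. Suppose that such a vehicle were still present at $T'$ along a subsequence. It would then wait at one of these intersections throughout an interval whose limit is a subinterval of $[t_1,w]$ of positive length. By Definition~\ref{def:wc}, the service rate on this subinterval would be $1$, a contradiction. So all these vehicles have left by $T'$.

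\medskip\noindent\textbf{7) The network is primed for street $1$.}
Condition (S1) at time $T'$ follows from step~1. By steps~1 and~6, streets $1,\dots,k$ have no vehicles beyond row $0$.

Since $\rho w=c$, the limiting work of street $b$ at time $w$ is $q_b+c$ for $1\leq b\leq k-1$, and that of street $k$ is within $\varepsilon$ of $c$. This vector is within $\varepsilon$ of $\Gamma q$. For small $\varepsilon$, its normalisation lies in the interior of $\mathcal N$, which gives (S2). The ratio of the new scale to $M$ tends to $q_1+c>\gamma_1$.

The work of street $-1$ at $(-1,0)$ is at most $c+\varepsilon$ in the limit. For small $\varepsilon$ this is strictly less than $\beta(q_1+c)$, uniformly on $\mathcal N$. By steps~2--5, the only other fluid outside the queues of streets $1,\dots,k$ in row $0$ is that of $\Pi$ at $(0,k)$. It amounts to at most $\varepsilon/2$. In particular, there is none at $(1,k+1)$. So (S3) holds in the limit with strict inequalities.

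Far along the sequence, all conclusions of the proposition therefore hold. This is the required contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}

Take $\varepsilon$, $\delta$ and $M_0$ from Proposition~\ref{prop:stage}. Choose $\eta>0$ with $4\eta\big(3+2/(\gamma_1-1)\big)\leq\delta$, and suppose that $|\rho_s-\rho|\leq\eta$ for all streets. Let $\mathcal F_t$ be generated by the entry times and types of the vehicles that entered by time $t$. Then $N(t)$ is $\mathcal F_t$-measurable. Fix a large $M\geq M_0$.

\medskip\noindent\textbf{1) Reaching a primed state.}
Suppose that $N(t)\leq n_0$, and consider the following course of events.
\begin{itemize}
\item No vehicle enters until the network has been empty for a time $\tau^+$. By work conservation, this takes a time bounded in terms of $n_0$.
\item Within one time unit, a run of vehicles at minimal separations starts to enter street $-1$. Its total work lies in $[3M,3M+\tau^+]$.
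\item Within one time unit after its head has left the network, a run at minimal separations starts on each street $b=0,\dots,k-1$. Its total work lies in $[v_bM,v_bM+\tau^+]$.
\item Nothing else enters before the time $T_0$ at which the tail of the first run crosses $(-1,0)$.
\end{itemize}
This restricts a bounded number of inter-arrival times. Each must be minimal, end in a unit window within a bounded horizon, or exceed a bounded value. By Assumption~\ref{ass:arr}, the conditional probability given $\mathcal F_t$ is at least some $p(n_0)>0$.

The runs on streets $0,\dots,k-1$ meet no other vehicles before row $-1$, where they are stopped. For large $M$ they have all arrived there by time $T_0$. The only other vehicles then present are a bounded number on the links of street $-1$. So the network is primed for street $0$ at $T_0$, with scale at least $M$.

\medskip\noindent\textbf{2) Growth.}
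By the strong law of large numbers, $M$ can be chosen so large that the following event has conditional probability at least $1/2$, whatever the history up to $T_0$. For all $u\geq0$ and all streets $s$, the work entering $s$ during $(T_0,T_0+u]$ differs from $\rho_su$ by at most $\eta(M+u)$. It then differs from $\rho u$ by at most $2\eta(M+u)$.

On this event Proposition~\ref{prop:stage} can be applied indefinitely. Suppose that it has produced times $T_0<\dots<T_n$ and scales $S_0,\dots,S_n$, with $S_0\geq M$ and $S_{j+1}\geq\gamma_1S_j$. Then
\begin{equation}\label{eq:Tn}
T_n-T_0\leq2\sum_{j<n}S_j\leq\frac{2S_n}{\gamma_1-1}.
\end{equation}
On $[T_n,T_n+2S_n]$, the entering work therefore deviates from rate $\rho$ by at most
\[
4\eta\,(M+T_n-T_0+2S_n)\leq\delta S_n ,
\]
so the proposition applies again.

During $[T_n,T_{n+1}]$, street $n+1$ holds work at least $S_n\min_{q\in\mathcal N}q_1$. Together with~\eqref{eq:Tn} and $T_{n+1}\leq T_n+2S_n$, this shows that the event
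\[
\mathcal D=\Big\{\liminf_{t\to\infty}N(t)/t>0\Big\}
\]
occurs.

\medskip\noindent\textbf{3) Almost sure divergence.}
We have shown that $P(\mathcal D\mid\mathcal F_t)\geq p(n_0)/2$ on $\{N(t)\leq n_0\}$. Taking $t=0$ gives $P(\mathcal D)>0$. By L\'evy's zero--one law, $P(\mathcal D\mid\mathcal F_t)\to0$ along the integers, almost surely outside $\mathcal D$. Outside $\mathcal D$, then, for every $n_0$ there are almost surely only finitely many integers $t$ with $N(t)\leq n_0$. Since $N$ increases by a bounded amount per unit of time, $N(t)\to\infty$ there. On $\mathcal D$ this holds by definition.\qed

\end{document}
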